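# How Many Tagging Rules Is a Linking Rule Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linked hidden Markov models combine tagging rules, which vote on tags, with linking rules, which vote on whether adjacent tags agree. We determine how many tagging rules are needed, in the worst case, to replace one linking rule of the same accuracy α > 1/2 and propensity β, not both equal to 1. We assume Markov tags, conditionally independent votes, and optimal prediction with known parameters. For token errors the answer is exactly two. For entity errors it is Θ(β^(−1/2)), uniformly in α. For boundary errors at fixed α it is Θ(β^(−1+1/d)) for an explicit integer d, which is 2 for error-free rules and at least 4 otherwise. As m grows, the largest factor by which one linking rule can beat m tagging rules is 1 + Θ(1/m²) for entity errors and 1 + Θ(1/m) for boundary errors. Its largest advantage in F1 lies between orders 1/m² and 1/√m. None of the upper bounds depends on the sequence length, span lengths, number of tags, or transition probabilities.

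## 1 Introduction

Weak supervision replaces hand labels with the votes of noisy rules (Ratner et al. 2017). For sequence tagging, Safranchik, Luo, and Bach (2020) added a second kind of vote. A *linking rule* says whether two adjacent tokens have the same tag, without naming the tag. Their *linked hidden Markov model* (linked HMM) combines such rules with ordinary *tagging rules*. They prove generic identifiability and report sizable F1 gains over models without links.

They also suggest that tagging rules might reproduce the effect of links in simple cases, and that links are especially important when entire spans must be correct. This leaves open how large the benefit can be. A linking rule passes evidence along a span of any length. It is conceivable that, with long spans or many tags, one linking rule could outperform arbitrarily many tagging rules of the same quality.

We show that it cannot, and we find the rate of exchange. Within the probabilistic assumptions of the linked HMM, and for optimal taggers, our contributions are:

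- **A lower bound on the token error of linked HMMs.** Replacing each better-than-chance linking rule by two tagging rules of the same accuracy and propensity never increases token error. The number two is optimal.
- **Matching upper and lower bounds for entities and boundaries.** Here the exchange rate grows as the rules vote less often, and we determine its exponent in both cases.
- **Limits on the size of the advantage.** We find the exact order of the largest advantage over $m$ tagging rules for entity and boundary errors. For F1 we prove that the advantage vanishes uniformly as $m$ grows, although our upper and lower bounds on its rate do not match.

## 2 Trading One Kind of Rule for Another

The value of a link depends on what is being scored. We illustrate this before giving definitions.

**Example 1.** Consider a sentence in the IO scheme.

| *In:* | Patients | with | chronic | kidney | disease | improved |
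|---|---|---|---|---|---|---|
| *True:* | O | O | I | I | I | O |
| *Predicted:* | O | O | O | I | I | O |

The prediction makes one *token error*. It makes two *entity errors*, since it misses one entity and reports a false one. It also makes two *boundary errors*, since it is wrong about whether the tags agree on two adjacent pairs.

Suppose we only want the tag of 'with.' A linking vote on 'chronic kidney' affects that decision only through the tag of 'chronic.' We will show that a tagging vote on 'chronic' is always at least as useful. Each link can be charged in this way to its endpoint nearer the target, and only the target is charged twice.

**Example 2.** Suppose we want to know where the entity starts. A correct DIFF vote on 'with chronic' excludes both an earlier and a later start. Tagging rules need a vote on each side to do the same. If rules vote with small probability $\beta$, then $m$ tagging rules supply both votes with probability about $(m\beta)^2$. This reaches $\beta$ when $m\approx\beta^{-1/2}$.

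**Example 3.** Suppose we want to know whether two unknown binary tags agree. Comparing two 90% accurate votes is only 82% accurate, so it does not match a 90% accurate linking vote. Two agreeing votes on each side do match it. Four votes must now coincide, which requires $m\approx\beta^{-3/4}$.

## 3 Exchange Rates

### Setup

Let $Y=(y_1,\dots,y_T)$ be a sequence over $k\ge2$ tags, one of which is O. An entity is a maximal run of one tag other than O. A *base model* $M$ is a joint distribution of $Y$ and observed information $Z$ such that, given $Z$, the tags form a possibly inhomogeneous Markov chain. Every linked HMM is a base model, with $Z$ the votes of its rules. So is every linear-chain conditional random field, with $Z$ the text.

We add rules of accuracy $\alpha\in(1/2,1]$ and propensity $\beta\in(0,1]$. At each position a rule abstains (ABS) with probability $1-\beta$, independently of $Y$. Otherwise:

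- A tagging rule reports $y_t$ with probability $\alpha$, and a uniformly chosen wrong tag with probability $1-\alpha$.
- A linking rule votes SAME or DIFF on the edge $(t,t+1)$, and is correct with probability $\alpha$.

Given $Y$, all added votes are independent of one another and of $Z$. We write

$$\delta=1-\alpha,\qquad w=\alpha-\delta,\qquad \rho=\delta/\alpha .$$

Let $M_{\rm link}$ be $M$ with one added linking rule, and let $M_m$ be $M$ with $m$ added tagging rules. For $\ell\in\{\mathrm{tok},\mathrm{ent},\mathrm{bdy}\}$, let $R_\ell$ be the least expected number of errors of that kind, over all taggers that know the model and see its observations. Throughout, $c$ and $C$ denote positive universal constants, which we do not optimize.

### Exact Replacement

The *exchange rate* $m_\ell(\alpha,\beta)$ is the least $m$ such that $R_\ell(M_m)\le R_\ell(M_{\rm link})$ for every base model. Define $w_0=0$ and

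$$w_r=\frac{\alpha^r-\delta^r}{\alpha^r+\delta^r}\quad(r\ge1),\qquad d(\alpha)=\min\{r+s:\ w_rw_s\ge w\}.$$

**Theorem 1.** Let $(\alpha,\beta)\ne(1,1)$.

(a) $m_{\rm tok}=2$.

(b) $c\,\beta^{-1/2}\le m_{\rm ent}\le C\beta^{-1/2}$.

(c) $m_{\rm bdy}=\Theta\big(\beta^{-1+1/d(\alpha)}\big)$, with constants depending only on $\alpha$. The upper bound holds for every loss function.

The lower bounds hold already for linked HMMs with two tags.

Appendix A contains the proof. Part (a) can be applied to one linking rule at a time. A linked HMM with $n$ tagging rules and $n'$ better-than-chance linking rules therefore has at least the token error of the corresponding ordinary HMM with $n+2n'$ tagging rules.

The exponent in (c) is a step function of the accuracy. It is $1/2$ at $\alpha=1$. For $\alpha<1$ we have $w_1w_s<w$, so $d\ge4$ and the exponent is at least $3/4$, with equality for $0.65\le\alpha<1$. The exponent tends to 1 as $\alpha\to1/2$, because $w_r\le rw$.

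### Approximate Replacement

A large exchange rate says that the linking rule can win, but not by how much. Let $A_\ell(m)$ be the least factor such that $R_\ell(M_m)\le A_\ell(m)\,R_\ell(M_{\rm link})$ for all $M$, $\alpha$, and $\beta$.

**Theorem 2.** For every base model and every $\beta<1$,

$$R_{\rm ent}(M_2)\le \exp\!\Big(\frac{3\beta w}{1-\beta}\Big)\,R_{\rm ent}(M_{\rm link}).$$

As $m\to\infty$, $A_{\rm ent}(m)=1+\Theta(m^{-2})$ and $A_{\rm bdy}(m)=1+\Theta(m^{-1})$.

The first bound does not deteriorate when an entity contains many linking votes. The proof, in Appendix B, charges each edge to the event that the true tags first depart from the candidate entity there. These events are disjoint.

### F1 Score

Suppose the expected number $N$ of true entities is positive. If a tagger predicts $P$ entities in expectation, of which $H$ are correct in expectation, its F1 is $2H/(N+P)$. This is the limit of the usual score on a large corpus. Let $F(\cdot)$ be the best F1 over all taggers that output a tag sequence.

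**Theorem 3.** For every base model with $N>0$, every $m\ge2$, and every $\beta<1$,

$$F(M_{\rm link})-F(M_m)\le\sqrt{\frac1{\lfloor m/2\rfloor}+\frac{\beta w}{1-\beta}}.$$

Moreover, for $m\ge2$,

$$c\,m^{-2}\le\sup_{M,\alpha,\beta}\big[F(M_{\rm link})-F(M_m)\big]\le C\,m^{-1/2}.$$

The proof is in Appendix C. No fixed number of tagging rules always matches a linking rule in F1, but a fixed number comes within any prescribed tolerance.

## 4 Related Work

**Recovery from Edge and Vertex Observations** Globerson et al. (2015) and Foster, Reichman, and Sridharan (2018) study recovery of binary labels on graphs from accurate edge observations and noisy vertex observations. Heidari, Ilyas, and Rekatsinas (2019) allow more labels. These works bound the Hamming error in terms of the noise level and the graph, whereas we compare two sources of votes under each Markov prior. For independent tags, the upper bound in Theorem 1(a) follows from the familiar device of revealing a token's neighbors. For dependent tags that device reveals too much, since the neighbors may determine the token.

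**Comparing Channels** Our notion of replacement is a restricted form of the comparison of experiments of Blackwell (1953). Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) bound information on graphs by replacing each observation with a more informative observation of the same variables. Our replacements observe different variables, which is why the answer depends on the loss. The two-tag case of Lemma 1, and its adaptive use, come from the analysis of randomized response by Kairouz, Oh, and Viswanath (2015).

**Other Tools** Appendix B differentiates an interpolation in the manner of Russo (1981). Appendix C adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). It also uses the connection between F1 and posterior thresholds (Lipton, Elkan, and Naryanaswamy 2014). We prove the forms that we need.

## 5 Conclusion

In a linked HMM, a linking rule is worth at most two comparable tagging rules for token accuracy. For entities and boundaries, a rule that seldom votes can be worth many more, although its advantage over them is then small. These statements concern information under the model's independence assumptions. They do not measure the effort of writing independent rules or of estimating their parameters. The exact order of the F1 advantage remains open.

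## A Proof of the Exchange Rates

Each decision concerns a window of tokens. We first simulate the links outside the window, then handle those inside it, and finally construct the examples.

All three risks split into separate decisions. This is clear for tokens. For boundaries, it holds because every pattern of agreements comes from some tag sequence. For entities, identify a candidate typed span with the event $E$ that it is an entity, and let $p_E$ be its posterior probability. Candidates with $p_E>1/2$ are pairwise compatible, so they form a tag sequence. Hence

$$R_{\rm ent}=\sum_E\mathbb E\min(p_E,1-p_E)=N-\Gamma,\qquad \Gamma=\sum_E\mathbb E(2p_E-1)_+ .$$

We call $\Gamma$ the *gain*.

**Lemma 1.** For any function $f$ from tags to $[\delta,\alpha]$, a non-abstaining tagging vote on a tag $y$ can be converted into a bit with mean $f(y)$.

*Proof.* The vote is a copy of $y$ with probability $\gamma=1-\delta k/(k-1)>0$, and is uniform otherwise. Let $\bar f$ be the average of $f$, and put $g=(f-(1-\gamma)\bar f)/\gamma$. Then $\bar g=\bar f$, so $\mathbb E[g(\text{vote})\mid y]=f(y)$. For each tag $i$,

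$$\gamma g(i)=f(i)-\frac{\delta}{k-1}\sum_jf(j)\ge \alpha f(i)-\delta\alpha\ge0 .$$

The same calculation for $1-f$ gives $g\le1$. Output 1 with probability $g(\text{vote})$. □

For a window $[a,b]$, call the edge $(t,t+1)$ *inner* if $a\le t<b$, and *outer* otherwise.

**Lemma 2.** Using $Z$, one tagging rule's votes at tokens $t\le a$, and a second rule's votes at tokens $t\ge b$, we can generate linking votes on all outer edges that have the correct joint law with $(Z,y_a,\dots,y_b)$.

*Proof.* Condition on $Z$, and let $\lambda_t$ be the true linking vote on $(t,t+1)$. Generate $\tilde\lambda_{T-1},\dots,\tilde\lambda_b$ in that order. If the tagging vote at $t$ abstains, so does $\tilde\lambda_t$. Otherwise, with $l$ the votes already generated, apply Lemma 1 to

$$f(i)=\Pr(\lambda_t=\text{SAME}\mid \lambda_t\neq\text{ABS},\ y_t=i,\ \lambda_{>t}=l).$$

This is a weighted average of $\alpha$ and $\delta$. Set it to $1/2$ if the condition has probability zero.

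We claim that $\tilde\lambda_{\ge t}$ and $\lambda_{\ge t}$ have the same law given $y_1,\dots,y_t$. The claim is empty for $t=T$. If it holds for $t+1$, averaging over $y_{t+1}$ shows that $\tilde\lambda_{>t}$ has the correct law given $y_1,\dots,y_t$. Given these tags, the tagging vote at $t$ is independent of $\tilde\lambda_{>t}$. By the Markov property, $f(y_t)$ is the correct conditional probability for the next vote. This proves the claim.

Treat the left side symmetrically with the other rule. Given the window, the two sides are independent, both for true and for simulated votes. □

Any other votes inside the window depend only on its tags and on independent noise. Their joint law with the outer votes is therefore preserved as well.

**Lemma 3.** A linking rule can be simulated exactly, conditionally on all of $Y$, from at most $C/(\beta w)$ tagging rules. It can also be so simulated from $O_\alpha(\beta^{-1+1/d})$ tagging rules, where $d=d(\alpha)$.

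*Proof.* With $2n$ rules, each edge can use $n$ rules at each endpoint without sharing votes with another edge. It suffices to find two things:

- an event whose probability is at least $\beta$ and does not depend on the tags;
- on that event, a guess of whether the tags agree, whose error probability is at most $\delta$ and depends only on whether they agree.

Given these, thin the event to probability $\beta$ and abstain outside it. The guess says SAME with probability $x\ge\alpha$ for equal tags and $x'\le\delta$ for unequal tags. The affine map taking $x$ to $\alpha$ and $x'$ to $\delta$ has slope in $(0,1]$ and maps $[0,1]$ into itself. Randomizing the guess therefore makes its accuracy exactly $\alpha$. In both constructions below, the required invariance follows from symmetry among the tags.

*First bound.* Take the plurality of $K$ votes at each endpoint, break ties at random, and compare the results.

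If $k\ge3$ or $w>1/10$, take $K=1600$. The true tag's expected count exceeds every other by at least 160. An error thus requires some count to deviate from its mean by at least 80. The variances of the counts sum to at most $2K\delta$, so Chebyshev's inequality bounds each endpoint's error by $\delta/2$.

If $k=2$ and $w\le1/10$, let $K=2j+1$ be the least odd integer at least $8/w$. Then $jw^2\le1/2$. Using $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$, the majority's correlation with the true tag is

$$K\binom{2j}{j}4^{-j}\int_0^w(1-x^2)^j\,dx\ \ge\ \sqrt{K/2}\cdot\frac w2\ \ge\ \sqrt w .$$

The comparison then has correlation at least $w$, so its error is at most $\delta$.

In either case, take $n=\lceil2K/\beta\rceil$. By Chebyshev's inequality, an endpoint has fewer than $K$ votes with probability at most $4(1-\beta)/(n\beta)\le(1-\beta)/2$. Both have enough votes with probability at least $\beta$.

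*Second bound.* For $\beta>4^{-d}$, use the first bound. Otherwise use $d$ groups of $g=\lceil4\beta^{1/d-1}\rceil$ rules at each endpoint. For integers $r+s\le d$ chosen below, take the first vote from each of $r$ groups on the left and $s$ groups on the right. The event is that all these votes exist and each side is unanimous.

A group yields a correct vote with probability at least $\min(1,g\beta)/4\ge\beta^{1/d}$, so the event has probability at least $\beta$. The guess compares the two unanimous values.

If $\alpha=1$, take $r=s=1$. If $k=2$, take the pair defining $d$, for which the error is $(1-w_rw_s)/2\le\delta$.

If $k\ge3$ and $\alpha<1$, the odds that $r$ unanimous votes are wrong are at most $\rho^r/2^{r-1}$. Both sides are then right with probability at least $\alpha=1/(1+\rho)$ provided that

$$(1+\rho^r/2^{r-1})(1+\rho^s/2^{s-1})\le1+\rho .$$

This always holds for $(r,s)=(2,3)$, which covers $d\ge5$. If $d=4$, then $w\le w_2^2\le4w^2$, so $\rho\le3/5$ and $(2,2)$ works. □

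The window $[a,b]$ of a candidate entity consists of its span and the neighboring token on each side, where one exists. Write $E=\bigcap_{t=a}^bG_t$. Inside the span, $G_t$ says that $y_t$ is the entity's tag. At a neighbor, it says that $y_t$ is not that tag. The event $G_t\cap G_{t+1}$ determines whether $y_t=y_{t+1}$. Thus each inner linking vote *supports* $E$, abstains, or *opposes* $E$.

By Lemma 1, a tagging vote at $t$ can be converted into a *flag* that is raised with probability $\delta$ on $G_t$ and $\alpha$ off $G_t$.

**Lemma 4.** If $m\ge C\beta^{-1/2}$, then for every candidate $E$ and every $\theta\in(0,1)$, the weighted testing risk $\mathbb E\min\{(1-\theta)p_E,\ \theta(1-p_E)\}$ is no larger in $M_m$ than in $M_{\rm link}$.

*Proof.* First let $\beta\le10^{-3}$. By Lemma 2, at a cost of two rules we may assume that the outer links are available. Condition on them and on $Z$.

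Order the inner votes as support < ABS < oppose. The posterior odds against $E$ are a nonnegative combination of products over inner edges. Each factor is either constant or takes the values $\rho,1,1/\rho$ in this order. Hence some optimal test has an increasing rejection region. (When $\delta=0$, reject on any opposing vote.)

It therefore suffices to generate votes, independent across edges given $Y$, with two properties. They must have the correct law on $G_t\cap G_{t+1}$. Off this event, they must support with probability at most $\beta\delta$ and oppose with probability at least $\beta\alpha$. Such votes have the true law on $E$ and stochastically dominate the true votes for every $Y\notin E$. Neither error probability of the test can increase.

Put $\nu=4\beta/(1+2\delta)$, and use the following mutually exclusive modes.

1. With probability $\beta/\alpha$, read one flag from each endpoint. Support if neither is raised.
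2. With probability $\nu$, read two flags, each from an independently and uniformly chosen endpoint. Oppose if both are raised.
3. With probability $\beta\delta-\nu\delta^2\ge0$, oppose without reading anything.

In all other cases, abstain. On $G_t\cap G_{t+1}$, support has probability $\beta\alpha$ and opposition has probability $\beta\delta$. Off this event, support has probability at most $(\beta/\alpha)\alpha\delta=\beta\delta$. Each flag in mode 2 is then raised with probability at least $1/2$, so opposition has probability at least

$$\beta\delta+\nu(1/4-\delta^2)=\beta\alpha .$$

To supply the flags, give the edge $n=\lceil4/\sqrt\beta\rceil$ rules at each endpoint. Each of the vote-count pairs $(1,1)$, $(2,0)$, and $(0,2)$ has probability at least

$$\binom n2\beta^2(1-\beta)^{2n}\ge7.8\beta\cdot0.74>4\beta,$$

independently of $Y$. The first pair can accommodate mode 1 and half of mode 2, since $\beta/\alpha+\nu/2\le4\beta$. The other two accommodate the rest. In total, $2n+2$ rules suffice.

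Now let $\beta>10^{-3}$. If $w>1/10$, Lemma 3 uses a bounded number of rules. If $w\le1/10$, consider 16,000 linking rules of accuracy $\alpha$ and propensity $10^{-3}$. At least three of them vote on an edge with probability at least $3/4$. Output the majority of the first three, or a fair coin if there are fewer. The correlation with the truth is at least $\frac34\cdot\frac{w(3-w^2)}2\ge w$, so these rules can simulate the given one. Replace them one at a time using the first case, treating the other rules as part of the base model. □

**Lemma 5.** For all $\alpha,\beta$, $m\ge1$, and $\varepsilon>0$, there is a two-tag Markov chain whose gains satisfy

$$\begin{aligned}
\Gamma(M_{\rm link})&\ge\beta w/4, & \Gamma(M_m)&\le8wm^2\beta^2 &&\text{if }\rho\ge5/12,\\
\Gamma(M_{\rm link})&\ge\beta/104, & \Gamma(M_m)&\le3m^2\beta^2+\varepsilon &&\text{if }\rho<5/12 .
\end{aligned}$$

*Proof.* For $\rho\ge5/12$, take $T=2$ and give II, IO, OI, OO the weights $1+\rho,1,1,0$. Each possible sequence contains exactly one entity. Predicting II after a SAME vote gains

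$$\frac{\beta(\alpha(1+\rho)-2\delta)}{3+\rho}\ge\frac{\beta w}4 .$$

With at most one tagging vote, no entity has posterior above $1/2$. For II the best odds are $1+\rho$ to $1+\rho$. For IO and OI they are $1$ to $\rho(2+\rho)$, and $\rho(2+\rho)\ge1$.

With $n$ votes at given positions, the laws of the votes under any two sequences are within total variation distance $nw$. The expected distance from posterior to prior is thus at most $nw$. All prior probabilities are at most $1/2$, so the gain is at most $2nw$. Averaging over $n$ gives

$$\Gamma(M_m)\le2w\,\mathbb E[n(n-1)]\le8wm^2\beta^2 .$$

For $\rho<5/12$, start in I with probability $9/13$, stay in I with probability $5/9$, and make O absorbing. The length $L$ of the initial run of I has weight 1 at zero and weight $(5/9)^{j-1}$ at $1\le j<T$. The total weight is $13/4$. Predicting $L=1$ after a DIFF vote on the first edge gains $\frac4{13}\beta(\alpha-\frac94\delta)\ge\beta/104$.

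For $1\le j\le T-4$, tagging votes can raise the posterior of $L=j$ above $1/2$ only if two votes are present. There must be one at token $j$, since otherwise $L=j-1$ is at least as probable. There must be one among the next three tokens, since $\frac59+(\frac59)^2+(\frac59)^3>1$. This pattern is independent of $Y$ and has probability at most $3m^2\beta^2$. Using $(2p_E-1)_+\le p_E$, we get $\Gamma(M_m)\le3m^2\beta^2+\Pr(L>T-4)$. Take $T$ large. □

*Proof of Theorem 1.* (a) The upper bound is Lemma 2 with $a=b$.

For the lower bound, take three i.i.d. binary tags and a base tagging rule that always votes and is always right on I. Choose the prior and the rule's accuracy on O so that it votes I with probability $\eta$, and such a vote is right with probability $p$. A token with a base vote of O is certainly O.

If exactly one token receives a base vote of I, an added tagging rule has one chance to vote on it. An added linking rule has one equivalent chance if the token is at an end, and two if it is in the middle. Thus

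$$R_{\rm tok}(M_1)-R_{\rm tok}(M_{\rm link})=\eta(r_1-r_2)+O(\eta^2),$$

where $r_j$ is the Bayes error for a bit with prior $p$ observed by $j$ rules.

If $\alpha<1$, take $p=\delta$. One vote cannot raise the posterior above $1/2$, but two can, so $r_2<r_1$. If $\alpha=1$, then $\beta<1$, and $p=1/2$ gives $r_j=(1-\beta)^j/2$. In both cases the difference is positive for small $\eta$.

(b) Lemma 4 with $\theta=1/2$ gives the upper bound. Lemma 5 gives $m_{\rm ent}^2\beta\ge1/312$.

(c) Lemma 3 gives the upper bound for every loss. For the lower bound, let $\tau=\max\{w_rw_s:r+s<d\}<w$. Take two tags in $\{\pm1\}$ with joint law $(1-\tau y_1y_2)/4$. Without votes it is optimal to predict that they differ. Switching after a SAME vote lowers the error by $\beta(w-\tau)/2$.

With $r$ and $s$ tagging votes on the two tokens, the likelihood is proportional to $(1+h_1y_1)(1+h_2y_2)$, where $|h_1|\le w_r$ and $|h_2|\le w_s$. Agreement is the more probable outcome only if $h_1h_2>\tau$, which requires at least $d$ votes. Hence $m$ tagging rules lower the error by at most $(2m\beta)^d$. It follows that $(2m_{\rm bdy}\beta)^d\ge\beta(w-\tau)/2$. □

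## B Proof of Approximate Replacement

We gradually replace each inner link by a flag at its left endpoint and bound the rate at which the risk grows. We also treat squared error, for use in Appendix C.

**Lemma 6.** Let $\beta<1$ and $\xi=\beta w/(1-\beta)$. For every candidate $E$, passing from $M_{\rm link}$ to $M_2$ multiplies $\mathbb E\min(p_E,1-p_E)$ by at most $e^{3\xi}$. It multiplies $\mathbb E[p_E(1-p_E)]$ by at most $e^{\xi}$.

*Proof.* Fix any Markov law for $Y$, and let $p=\Pr(E)$. Assume $p>0$, since otherwise all risks vanish and the charges below can be set to zero. For $a\le t<b$, define

$$u_t=\Pr(G_t^c),\quad v_t=\Pr(G_t\setminus G_{t+1}),\quad q_t=\Pr(G_{t+1}\mid G_t),\quad e_t=\Pr(E\mid G_t\cap G_{t+1}).$$

For $a<t<b$, the event $G_t$ fixes $y_t$. The Markov property therefore gives

$$p\le\prod_sq_s,\qquad e_t\le\prod_{s>t}q_s. \tag{1}$$

*One edge.* A non-abstaining linking vote and a flag at $t$ each report, with error $\delta$, the indicator of a subset of $E^c$. For the link this subset has mass at most $u_t+v_t$. For the flag it has mass $u_t$. After such a report on a subset of mass $x$, the testing risk is

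$$h(x)=\min\{\alpha p,\ \alpha(1-p)-wx\}+\min\{\delta p,\ \delta(1-p)+wx\}.$$

This function is concave and largest at 0, so it is nonincreasing. Its slope is at least $-w$. Its total decrease is at most $wp$, since $h(1-p)\ge2\delta\min(p,1-p)$. If $e_t\le1/2$, then $1-p-u_t-v_t\ge p$, and so $h(u_t+v_t)=p=h(0)$. Replacing the link by the flag therefore raises the risk by at most $w\psi_t$, where

$$\psi_t=\min(p,v_t)\,\mathbf 1[e_t>1/2].$$

The squared-error risk after the report is $p-Q(x)$, where

$$Q(x)=p^2\Big(\frac{\alpha^2}{\alpha-wx}+\frac{\delta^2}{\delta+wx}\Big)$$

and the second term is omitted if $\delta=0$. The function $Q$ is nondecreasing, its second term is nonincreasing, and $\alpha-wx\ge\alpha(1-x)$. The replacement thus raises this risk by at most

$$Q(u_t+v_t)-Q(u_t)\le\frac{wp^2v_t}{(1-u_t-v_t)(1-u_t)}=w\psi'_t,\qquad \psi'_t=p\,e_t(1-q_t).$$

*Summing over edges.* By (1) and telescoping,

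$$\sum_t\psi'_t\le p\Big(1-\prod_sq_s\Big)\le p(1-p). \tag{2}$$

Next let $S=\{t:e_t>1/2\}$, which we may assume is nonempty. The events $D_t=G_a\cap\dots\cap G_t\cap G_{t+1}^c$ are disjoint subsets of $E^c$. The Markov property gives

$$\Pr(D_t)=v_t\Pr(G_a\cap\dots\cap G_t\mid G_t\cap G_{t+1})\ge v_te_t .$$

Hence $\sum_t\psi_t\le2(1-p)$.

Also, $v_t=(p/e_t)(1/q_t-1)\le2p(1/q_t-1)$ for $t\in S$. For $t_0=\min S$, inequality (1) gives

$$\sum_{s>t_0}(1/q_s-1)\le\prod_{s>t_0}q_s^{-1}-1<1 .$$

Since $\psi_{t_0}\le p$, we obtain $\sum_t\psi_t\le3p$. Together, the two bounds give

$$\sum_t\psi_t\le3\min(p,1-p). \tag{3}$$

*Interpolation.* Observe $Z$ and the outer links. Independently on each inner edge, observe the flag with probability $z$ and the link otherwise, and reveal the choice. Either observation abstains with probability $1-\beta$. All resulting posteriors are Markov. Let $R(z)$ be the testing risk for $E$, which is a polynomial in $z$.

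The derivative $R'(z)$ is the sum, over edges, of the expected change in risk when that edge is switched from link to flag. Thus $R'(z)\le\beta w\sum_t\mathbb E\psi_t^{-}$, where $\psi_t^-$ is computed from the posterior that omits edge $t$.

Edge $t$ abstains independently of everything else, and in that case this posterior equals the full posterior. Hence $(1-\beta)\,\mathbb E\psi_t^-\le\mathbb E\psi_t$, with $\psi_t$ computed from the full posterior. By (3), $R'\le3\xi R$, so $R(1)\le e^{3\xi}R(0)$. The same argument with (2) gives the factor $e^\xi$ for squared error.

At $z=0$ we have $M_{\rm link}$. At $z=1$, Lemma 2 supplies the outer links from two tagging rules. It leaves the second rule's votes at $a,\dots,b-1$ unused, and these supply the flags. □

*Proof of Theorem 2.* Summing Lemma 6 over candidates gives the first claim.

For entities, Lemma 4 shows that the link has no advantage unless $\beta<C^2/m^2$. In that case the first claim bounds the ratio by $1+O(m^{-2})$ for large $m$.

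Conversely, apply Lemma 5 with $\alpha=1$, $\beta=1/(1000m^2)$, and $\varepsilon$ small. The risks differ by at least $\beta/200$, and $R_{\rm ent}(M_{\rm link})\le1$. Hence $A_{\rm ent}(m)\ge1+\beta/200$.

For boundaries, use the window $[t,t+1]$. Its one inner vote is truthful with probability $\beta w$ and is otherwise independent of $Y$. Even if we reveal which case occurred, the risk is at least $1-\beta w$ times the risk without this vote. By Lemma 2,

$$(1-\beta w)\,R_{\rm bdy}(M_2)\le R_{\rm bdy}(M_{\rm link}).$$

By Lemma 3, the link has no advantage unless $\beta w<C/m$. This gives $A_{\rm bdy}(m)\le1+O(1/m)$.

Conversely, take two independent uniform binary tags, $\beta=1$, and $w=1/(2m)$. The link has risk $(1-w)/2$. The tagging rules have risk $(1-\Delta^2)/2$, where $\Delta$ is the total variation distance between the two laws of $m$ votes on one token. The Bhattacharyya coefficient of these laws is $(1-w^2)^{m/2}$, so $\Delta^2\le1-(1-w^2)^m\le w/2$. The ratio of the risks is at least $1+1/(4m)$. □

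## C Proof of the F1 Bounds

F1 does not split over candidates, because an optimal tagger may have to choose among overlapping spans. We instead find a number of tagging rules after which the link barely moves the posteriors.

**Lemma 7.** Let $p_E$ and $p'_E$ be the posteriors in a base model $M$ and in $M_{\rm link}$. If $\sum_E\mathbb E(p'_E-p_E)^2\le\varepsilon N$, then $F(M_{\rm link})\le F(M)+\sqrt\varepsilon$.

*Proof.* Take a tagger for $M_{\rm link}$ whose output is the entity set $\mathcal S$, and let $P=\mathbb E|\mathcal S|$. Its expected number of correct entities is $\mathbb E\sum_{E\in\mathcal S}p'_E$.

In $M$, sample linking votes from their conditional law given $Z$, and run the same tagger. The output is a tag sequence and $P$ is unchanged. The expected number of correct entities becomes $\mathbb E\sum_{E\in\mathcal S}p_E$. By the Cauchy–Schwarz inequality, the decrease is at most $\sqrt{P\varepsilon N}$. So F1 decreases by at most $2\sqrt{P\varepsilon N}/(N+P)\le\sqrt\varepsilon$. □

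*Proof of Theorem 3.* Let $B_j=\sum_E\mathbb E[p_E(1-p_E)]$ in $M_j$. Let $B'_j$ be the same sum after the linking rule is added to $M_j$. By orthogonality of conditional expectations,

$$\sum_E\mathbb E(p'_E-p_E)^2=B_j-B'_j .$$

The sequence $B_j$ is nonincreasing and lies in $[0,N]$. Hence some even $j\le m-2$ has $B_j-B_{j+2}\le N/\lfloor m/2\rfloor$. Lemma 6, with base model $M_j$, gives $B'_j\ge e^{-\xi}B_{j+2}$. Therefore

$$B_j-B'_j\le N\big(1/\lfloor m/2\rfloor+\xi\big).$$

Apply Lemma 7 to $M_j$. Additional observations never lower $F$, so the first claim follows.

For the uniform upper bound, first let $\beta\le1/2$. Either Lemma 3 simulates the link exactly, or $\beta w<C/m$ and the first claim gives $O(m^{-1/2})$.

For $\beta>1/2$, integrate Lemma 4 using

$$p(1-p)=2\int_0^1\min\{(1-\theta)p,\ \theta(1-p)\}\,d\theta .$$

This gives $B'_j\ge B_{j+m_0}$ for a universal integer $m_0$. Repeating the argument in steps of $m_0$ bounds the advantage by $\lfloor m/m_0\rfloor^{-1/2}$ for $m\ge m_0$. Smaller $m$ are covered by enlarging $C$.

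For the lower bound, take $\alpha=1$ and tags J, I, O. The chain starts at J. From J or I it moves to I with probability $q\in[0.9,1)$, and to the absorbing tag O otherwise. There is one certain entity of type J, followed by a run of I of length $L$, and $N=1+q$. Below, $o(1)$ refers to letting $T\to\infty$ and then $q\to1$.

Predicting only the certain entity gives F1 equal to $2\theta$, where $\theta=1/(N+1)\ge1/3$. With the linking rule, also predict the second entity whenever a DIFF vote marks its right end. This adds $x=\beta-o(1)$ predictions in expectation, all correct. It raises F1 by

$$\frac{2xN}{(N+1+x)(N+1)}\ge\frac x3 .$$

With tagging rules, consider a run length $2\le j\le T-5$. Its posterior can exceed $1/3$ only if there is a vote on one of the run's last two tokens and a vote on one of the next three. Otherwise the two shorter lengths, or the three longer ones, have the same likelihood and at least twice its total prior weight. The remaining positive lengths have probability $o(1)$. Every tagger for $M_m$ therefore satisfies

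$$H-\theta P\le\sum_E\mathbb E(p_E-\theta)_+\le(1-\theta)+6m^2\beta^2+o(1).$$

Since $1-\theta=\theta N$ and $N\ge1$, its F1 is at most $2\theta+12m^2\beta^2+o(1)$. Taking $\beta=1/(72m^2)$ leaves the linking rule an advantage of at least $1/(432m^2)-o(1)$. □
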